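# Which pivots of a Gaussian random matrix are positive?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of positive eigenvalues of an $N\times N$ Gaussian random matrix, its index, is also the number of positive pivots in its Gaussian elimination. We refine the large deviation law for the index to a law for each of the $2^N$ sign patterns of the pivots. A pattern has probability $\exp[-\beta N^2J+O(N^{3/2}\sqrt{\log N})]$, where $J$ is an explicit functional of the pattern and the error is uniform. This holds for the matrix ensembles with $\beta=1,2,4$, and for the Gaussian corners process at every fixed $\beta>0$. The indices of all the nested corners obey a joint large deviation principle whose rate function is exactly quadratic on the set of admissible paths. The non-quadratic rate function $\Phi(c)$ of the index is a constrained minimum of this quadratic form, and we find the minimizing path in closed form. We also obtain elementary formulas for the rates of patterns made of finitely many blocks.

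## I. Introduction

Rare fluctuations of a random spectrum are usually studied by treating the eigenvalues as a gas of charges with logarithmic repulsion [1]. For an $N\times N$ matrix $M$ from the Gaussian orthogonal, unitary or symplectic ensemble, with Dyson index $\beta=1,2,4$, the weight of this gas is

$$
e^{-\frac\beta2\sum_i\lambda_i^2}\prod_{i<j}|\lambda_i-\lambda_j|^\beta .\tag{1}
$$

A basic observable is the index $\mathcal N_+$, the number of positive eigenvalues. When $M$ models a Hessian, it counts the stable directions at a stationary point [2]. Majumdar, Nadal, Scardicchio and Vivo [3] obtained the law

$$
\mathbb P(\mathcal N_+=cN)=\exp\left[-\beta N^2\Phi(c)+o(N^2)\right],\qquad 0\le c\le1,\tag{2}
$$

and computed $\Phi$. It interpolates between $\Phi(\frac12+\delta)\sim\pi^2\delta^2/(2\log|1/\delta|)$ for small $\delta$ and the value $\Phi(1)=\frac14\log3$ of Dean and Majumdar [4].

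Eigenvalue counts are now understood in much more detail. The threshold has been moved away from zero [5], and complete expansions are known for gases with fixed filling fractions [6]. For $\beta=2$ there are precise asymptotics of the generating function [7]. For every $\beta$ there is a central limit theorem [8] and, on the circle, a Fisher–Hartwig formula [9]. These results concern the spectrum of one matrix.

The index can, however, be found without diagonalizing. Let $M_k$ be the upper left $k\times k$ corner of $M$, and let $s_k=\pm1$ be the sign of the $k$th pivot $\det M_k/\det M_{k-1}$. By interlacing, the index of $M_k$ is

$$
\mathcal N_+(k)=\#\{j\le k:\ s_j=+1\}.\tag{3}
$$

Each event in (2) thus splits into $\binom N{cN}$ sign patterns, and one may ask for the probability of each. Single patterns arise naturally. For instance, the second-order sufficient condition for a local minimax requires one block of the Hessian to be definite and its Schur complement to be definite of the opposite sign [10]. A pattern is not a function of the eigenvalues of $M$, so the usual saddle point analysis of (1) does not apply.

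We answer this question for every $\beta>0$. When $\beta\ne1,2,4$, the spectra of the corners are replaced by the Gaussian corners process, recalled in Section II A, and (3) defines the signs.

We encode a pattern $s$ by the path $h_s$ that starts from $0$ and has slope $s_k/2$ on $(\frac{k-1}N,\frac kN)$. Thus $Nh_s(k/N)=\mathcal N_+(k)-k/2$. More generally, let $h$ be any $\frac12$-Lipschitz function on $[0,1]$ with $h(0)=0$, and put $\rho=h'$. Prolong $\rho$ by a constant $\sigma/2$, with $\sigma=\pm1$, up to a point $b\ge1$ at which

$$
\int_0^b\frac{\rho(y)}{\sqrt{b-y}}\,dy=0.\tag{4}
$$

We show in Section II D that there is exactly one such prolongation, and that $b\le4/3$. Define

$$
J(h)=\frac12\int_0^b\!\!\int_0^b\rho(x)\rho(y)\log\left|\frac{\sqrt{b-x}+\sqrt{b-y}}{\sqrt{b-x}-\sqrt{b-y}}\right|dx\,dy.\tag{5}
$$

**Theorem 1.** *For each $\beta>0$ there is a constant $C$ such that, for all $N\ge2$ and all $s\in\{\pm1\}^N$, the probability $\mathcal P(s)$ of the pattern $s$ satisfies*

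$$
\left|\log\mathcal P(s)+\beta N^2J(h_s)\right|\le CN^{3/2}\sqrt{\log N}.\tag{6}
$$

The rate is simpler if the matrix is allowed to grow indefinitely. Let $\mathcal H$ be the set of $\frac12$-Lipschitz functions on $\mathbb R$ that vanish on $(-\infty,0]$. It is compact for locally uniform convergence. The infinite sequence of signs defines, with the same scaling as above, a random path $h_N\in\mathcal H$. Put

$$
I(h)=\frac14\iint_{\mathbb R^2}\left(\frac{h(x)-h(y)}{x-y}\right)^2dx\,dy.\tag{7}
$$

**Theorem 2.** *For each $\beta>0$, the paths $h_N$ satisfy a large deviation principle in $\mathcal H$ with speed $\beta N^2$ and rate function $I$.*

To return to the index, take $0\le\kappa\le2/\sqrt{27}$ and let $h^{(c)}\in\mathcal H$ have derivative

$$
\frac1\pi\arcsin\,[\psi(x)]_{-1}^{1},\qquad\psi(x)=\frac{\kappa}{\sqrt x\,(1-x)},\qquad x>0.\tag{8}
$$

The bracket denotes truncation to $[-1,1]$, and the label is $c=\frac12+h^{(c)}(1)$. As $\kappa$ runs through its range, $c$ increases continuously and strictly from $\frac12$ to $1$. For $c<\frac12$ put $h^{(c)}=-h^{(1-c)}$.

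**Theorem 3.** *The path $h^{(c)}$ is the unique minimizer of $I$ on $\{h\in\mathcal H:h(1)=c-\frac12\}$. For each $\beta>0$, the law (2) holds with $\Phi(c)=I(h^{(c)})$ and with error $O(N^{3/2}\sqrt{\log N})$, uniformly over $cN\in\{0,\dots,N\}$. Conditionally on $\mathcal N_+(N)=k_N$, where $k_N/N\to c$, the path $h_N$ converges in probability to $h^{(c)}$.*

The departure of $\Phi$ from a parabola is therefore due to the bound $|h'|\le\frac12$, which says that a new row raises the index by zero or one.

The closest earlier work is the following.

* Typical fluctuations of nested spectra are described by the Gaussian free field [11]. Formally, $I$ is the action of that field along the line $\lambda=0$. Theorem 2 shows that it remains exact for deviations of order $N$.
* Large deviations of interlacing arrays have been obtained for $\beta=2$ with a fixed top row [12], and for related discrete models with general $\beta$ [13]. Their rates are two-dimensional surface tension integrals.
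* For $\beta=2$, Borodin and Olshanski [14] found a duality between eigenvalues on a half-line and a determinantal lattice gas.
* Also for $\beta=2$, Proposition 4 below reduces to the hook length formula for two complementary Young diagrams, which Pittel and Romik [15] used for random square tableaux. The passage from hook lengths to a form like (7) is due to Logan and Shepp and to Vershik and Kerov [16].

The main new step is a two-sided hook length inequality valid for every $\beta$. To our knowledge, the law (5)–(6) is new for all $\beta$. The gain over earlier work on the index is the joint law. We do not claim the best error term for the single variable $\mathcal N_+(N)$, and (6) does not resolve typical fluctuations.

Section II proves Theorems 1 and 2. Section III treats the index and proves Theorem 3. Section IV evaluates $J$ for block patterns, and Section V concludes.

## II. The probability of a sign pattern

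### A. Setting and notation

Put $\theta=\beta/2$. Constants depend only on $\beta$. The entries of a vector are listed in increasing order, and

$$
\Delta(x)=\prod_{i<j}(x_j-x_i),\qquad [x]=\prod_ix_i,\qquad (x|y)=\prod_{i,j}(x_i+y_j).
$$

Empty products equal $1$.

For $y\in\mathbb R^k$, let $K(y,dx)$ be the law of the vector $x$ of the $k-1$ roots of $\sum_jw_j\prod_{i\ne j}(z-y_i)$, where $w$ has the Dirichlet$(\theta,\dots,\theta)$ distribution. The roots interlace with $y$. The kernel $K$ is weakly continuous in $y$ and commutes with dilations and reflection.

The *Gaussian corners process* is the array $\lambda^1,\lambda^2,\dots$ in which each row $\lambda^N\in\mathbb R^N$ has density proportional to (1), and $\lambda^N,\lambda^{N-1},\dots,\lambda^1$ is a Markov chain with kernel $K$. These laws are consistent in $N$. For $\beta=1,2,4$ they are the laws of the spectra of the corners $M_k$ [17].

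We use two known facts about $K$.

**The Dixon–Anderson density** [18]. Let $y\in\mathbb R^k$ take the distinct values $z_1<\dots<z_r$ with multiplicities $m_1,\dots,m_r$. Then $x$ contains each $z_j$ exactly $m_j-1$ times. Its other $r-1$ entries lie one in each gap and have density

$$
\frac{\Gamma(k\theta)}{\prod_j\Gamma(m_j\theta)}\;\frac{\Delta(x)\prod_{i,j}|x_i-z_j|^{m_j\theta-1}}{\prod_{i<j}(z_j-z_i)^{(m_i+m_j)\theta-1}}.\tag{9}
$$

**The Okounkov–Olshanski formula** [19]. Let $P_\alpha$ be the monic Jack polynomial with parameter $\theta$ (parameter $1/\theta$ in the convention of [20]). If the partition $\alpha$ has at most $k-1$ parts, then

$$
\int P_\alpha(x)\,K(y,dx)=P_\alpha(y)\prod_{i=1}^{k-1}\frac{(\theta(k-i))_{\alpha_i}}{(\theta(k-i+1))_{\alpha_i}},\tag{10}
$$

where $(a)_j=\Gamma(a+j)/\Gamma(a)$. By continuity, $y$ may have repeated entries. We also recall that $P_\alpha(x,0)=P_\alpha(x)$ and $[x]P_\alpha(x)=P_{\alpha+(1,\dots,1)}(x)$ [20].

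The plan is to start the chain $K$ from a row that takes only the values $\pm1$. Its signs form a lattice Coulomb gas (Section II B), and its lowest rows are nearly Gaussian (Section II C). It then remains to minimize over the unobserved signs (Sections II D and II E).

### B. Step I: a hook length inequality

Start the chain $K$ from a row with $p$ entries $+1$ and $q$ entries $-1$, and put $n=p+q$. For $\beta=1,2,4$ this describes the corners of a uniformly rotated reflection. Almost surely no row contains $0$. Let $\mathcal Q_{p,q}(s)$ be the probability of a pattern $s\in\{\pm1\}^n$ with $p$ plus signs.

**Proposition 4.** *The probability $\mathcal Q_{p,q}(s)$ lies between the values at $\varepsilon=0$ and $\varepsilon=1-\theta$ of*

$$
\frac{2^{-\theta pq}\prod_{k=1}^n\Gamma(k\theta)}{\prod_{k=1}^p\Gamma(k\theta)\prod_{k=1}^q\Gamma(k\theta)}\;\prod_{\substack{j<k\\ s_j\ne s_k}}\frac{\Gamma(\theta(k-j)+\varepsilon)}{\Gamma(\theta(k-j)+\varepsilon+\theta)}.\tag{11}
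$$

We first separate the positive and negative eigenvalues in one step of the chain.

**Lemma 5.** *Let $y$ consist of the entries of $\lambda\in(0,\infty)^a$ and of $-\mu$, where $\mu\in(0,\infty)^{k-a}$ and $1\le a\le k$. Restrict $K(y,dx)$ to the event that $x$ has $a-1$ positive entries, and write $x=(\lambda',-\mu')$. With respect to $K(\lambda,d\lambda')\,K((0,\mu),d\mu')$, this measure has density*

$$
\frac{\Gamma(k\theta)\Gamma(\theta)}{\Gamma(a\theta)\Gamma((k-a+1)\theta)}\left(\frac{(\lambda'|\mu')}{(\lambda|\mu)}\right)^{\theta}[\mu]^\theta\,U^{1-\theta},\tag{12}
$$

*where*

$$
U=\frac{[\mu']}{[\mu]}\,\frac{(\lambda|\mu)(\lambda'|\mu')}{(\lambda'|\mu)(\lambda|\mu')}\qquad\text{satisfies}\qquad\frac{[\mu']}{[\mu]}\le U\le1.\tag{13}
$$

*Proof.* Suppose first that the entries of $y$ are distinct. On the stated event, $x$ interlaces with $y$ exactly when $\lambda'$ interlaces with $\lambda$ and $\mu'$ interlaces with $(0,\mu)$. By (9), the quotient of the densities is the constant in (12) times

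$$
(\lambda'|\mu')\,\big((\lambda'|\mu)(\lambda|\mu')\big)^{\theta-1}(\lambda|\mu)^{1-2\theta}\,[\mu']^{1-\theta}[\mu]^{2\theta-1}.
$$

This is (12). To allow repeated entries, test the identity against a continuous function of $(\lambda',\mu')$ with compact support in the positive orthant. Both sides are then continuous in $(\lambda,\mu)$.

For the bounds on $U$, put $R(t)=\prod_i(t+\lambda_i)/\prod_i(t+\lambda'_i)$. By interlacing, $(\log R)'(t)$ is an alternating sum of decreasing terms, so it lies in $[0,1/t]$ for $t>0$. Since $\mu'_j\le\mu_j$,

$$
1\le R(\mu_j)/R(\mu'_j)\le\mu_j/\mu_j'.
$$

The product over $j$ gives (13). ∎

The lemma suggests an auxiliary chain for each half-line. Given $s$, let $\xi^n=(1,\dots,1)\in\mathbb R^p$. Draw $\xi^{k-1}$ from $K(\xi^k,\cdot)$ if $s_k=+1$, and from $K((0,\xi^k),\cdot)$ if $s_k=-1$. The next lemma is a continuous relative of Okada's $(q,t)$ hook formula [21].

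**Lemma 6.** *For each pair $j<k$ with $s_j=+1$ and $s_k=-1$, let $a_{jk}$ be the number of plus signs among $s_j,\dots,s_k$. Let $B_{jk}$ be independent $\mathrm{Beta}(\theta a_{jk},\theta)$ variables indexed by these pairs. Then, jointly in $0\le l\le n$,*

$$
[\xi^l]\overset{d}{=}\prod_{j\le l<k}B_{jk}.\tag{14}
$$

*Proof.* Both sides take values in $[0,1]$, so it suffices to compare their joint moments of nonnegative integer orders $c_1,\dots,c_n$. Let $j_1<j_2<\cdots$ be the positions of the plus signs, and put $\widehat P_\alpha(x)=P_\alpha(x)/P_\alpha(1,\dots,1)$. We show by induction on $k$ that

$$
\mathbb E\Big[\prod_{l\le k}[\xi^l]^{c_l}\,\Big|\,\xi^k\Big]=C_k\,\widehat P_{\alpha^k}(\xi^k),\qquad\alpha^k_i=c_{j_i}+c_{j_i+1}+\dots+c_k\quad(j_i\le k),
$$

with $C_0=1$. Write $\alpha=\alpha^{k-1}$.

If $s_k=+1$, then (10) sends $\widehat P_\alpha(\xi^{k-1})$ to a multiple of $\widehat P_\alpha(\xi^k)$. Evaluation at $(1,\dots,1)$ shows that the multiple is $1$.

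If $s_k=-1$ and $\xi^k$ has $m$ entries, apply (10) at $y=(0,\xi^k)$. Since $a_{j_ik}=m+1-i$, the multiple is now

$$
\prod_{i=1}^m\frac{(\theta(m+1-i))_{\alpha_i}}{(\theta(m+2-i))_{\alpha_i}}=\prod_{i=1}^m\mathbb E\,B_{j_ik}^{\,c_{j_i}+\dots+c_{k-1}}.
$$

In both cases, multiplication by $[\xi^k]^{c_k}$ turns $\alpha$ into $\alpha^k$. Finally $\widehat P_{\alpha^n}(\xi^n)=1$, and $C_n$ is the corresponding moment of the right side of (14). ∎

*Proof of Proposition 4.* Apply Lemma 5, or its mirror image, at each step $k=n,\dots,1$. The reference measure consists of the chain $\xi$ and an independent chain built in the same way from $-s$. At step $k$, the number $a$ in the lemma is $p_k=\#\{j\le k:s_j=s_k\}$.

The factors $((\lambda'|\mu')/(\lambda|\mu))^\theta$ telescope to $2^{-\theta pq}$. By (13), replacing every $U^{1-\theta}$ by $([\mu']/[\mu])^\varepsilon$ gives a bound in one direction for $\varepsilon=0$, and in the other direction for $\varepsilon=1-\theta$. After this replacement the two chains decouple. The chain $\xi$ contributes

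$$
\mathbb E\prod_{l:\,s_l=-1}[\xi^l]^\theta\left(\frac{[\xi^{l-1}]}{[\xi^l]}\right)^\varepsilon .
$$

Insert (14). There are $k-j-a_{jk}$ minus signs in the positions $j,\dots,k-1$, so $B_{jk}$ appears with exponent $\theta(k-j-a_{jk})+\varepsilon$. Since $\theta(k-j)+\varepsilon>0$, this moment is finite. It equals

$$
\frac{\Gamma(\theta a_{jk}+\theta)}{\Gamma(\theta a_{jk})}\cdot\frac{\Gamma(\theta(k-j)+\varepsilon)}{\Gamma(\theta(k-j)+\varepsilon+\theta)}.
$$

The other chain gives the analogous factors for the pairs with $s_j=-1$ and $s_k=+1$.

For fixed $k$, the count $a_{jk}$ runs through $1,\dots,k-p_k$. The first quotients therefore multiply to $\Gamma((k-p_k+1)\theta)/\Gamma(\theta)$. Together with the constant in (12), they leave $\Gamma(k\theta)/\Gamma(p_k\theta)$. The product over $k$ is (11). ∎

Each quotient in the last product of (11) equals $(\theta(k-j))^{-\theta}e^{O(1/(k-j))}$. There are $pq$ such quotients, and the indicator of $s_j\ne s_k$ is $(1-s_js_k)/2$. Hence, uniformly in $s$,

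$$
\log\mathcal Q_{p,q}(s)=C_{p,q}+\frac\beta4\sum_{j<k}s_js_k\log(k-j)+O(n\log n),\tag{15}
$$

where $C_{p,q}$ does not depend on $s$.

### C. Step II: comparison with the Gaussian ensemble

Now take $p=q=m$ and $n=2m$. For $s\in\{\pm1\}^N$, let $\mathcal Q_n(s)$ be the probability that the first $N$ signs of this array equal $s$.

**Lemma 7.** *If $n\ge\max(4N,8/\theta)$, then $|\log\mathcal Q_n(s)-\log\mathcal P(s)|\le CN^3/n$ for every $s\in\{\pm1\}^N$.*

*Proof.* **The law of row $N$.** Row $k$ has $\min(k,n-k)$ entries in $(-1,1)$. We claim that their density is proportional to

$$
\Delta(x)^{2\theta}\prod_i(1-x_i^2)^{\theta(|k-m|+1)-1}.\tag{16}
$$

This follows by downward induction, as in Anderson's evaluation of the Selberg integral [18]. Let $y$ denote the entries of row $k+1$ in $(-1,1)$. By the induction hypothesis and (9), the joint density of $x$ and $y$ is proportional to $\Delta(x)\Delta(y)\prod_{i,j}|x_i-y_j|^{\theta-1}$ times

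$$
\prod_i(1-x_i^2)^{\theta(k-m+1)-1}\quad(k\ge m),\qquad\qquad\prod_j(1-y_j^2)^{\theta(m-k)-1}\quad(k<m).
$$

Integrate out $y$, using that (9) has total mass one. In the first case the nodes are the $x_i$. In the second they are the $x_i$ together with $\pm1$, the latter with multiplicity $m-k$. This gives (16).

**Upper bound.** On arrays with $N$ rows, consider the measure

$$
\omega(d\lambda)=\Delta(\lambda^N)^{2\theta}d\lambda^N\prod_{k=2}^NK(\lambda^k,d\lambda^{k-1}).
$$

It is homogeneous of degree $d=N+\theta N(N-1)$. The set $E_s$ of arrays with pattern $s$ is a cone. Hence, for every $\gamma>0$,

$$
\int_{E_s}e^{-\gamma\|\lambda^N\|^2}d\omega=Z\gamma^{-d/2}\,\mathcal P(s),\tag{17}
$$

where $Z$ depends on neither $\gamma$ nor $s$. Take $\gamma=\theta(m-N+1)-1\ge\theta n/8$. By (16), $\mathcal Q_n(s)$ is proportional to

$$
Y(s)=\int_{E_s}\prod_i\big(1-(\lambda_i^N)^2\big)_+^\gamma\,d\omega\le Z\gamma^{-d/2}\,\mathcal P(s).
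$$

**Lower bound.** In $Y(s)$, replace every entry $\lambda_i^k$ by $\tanh\lambda_i^k$. This substitution preserves interlacing and signs. Put

$$
L(x,y)=\log\frac{\tanh x-\tanh y}{x-y}=\log\frac{\sinh(x-y)}{x-y}-\log\cosh x-\log\cosh y.
$$

The function $L$ has bounded second derivatives, and both $L$ and its gradient vanish at the origin. Identify each row with its counting measure, and write

$$
\nu_k=\lambda^k-\lambda^{k-1},\qquad\langle\nu,\nu\rangle=\iint L\,d\nu\,d\nu,\qquad D_k=\sum_iL(\lambda^k_i,\lambda^k_i).
$$

By (9), the substitution multiplies $\omega$ by $e^T$, where, with the Jacobian included,

$$
T=\frac\theta2\langle\lambda^N,\lambda^N\rangle+\frac{1-\theta}2\sum_{k=1}^N\langle\nu_k,\nu_k\rangle+\theta\sum_{k<N}D_k+\frac12D_N.
$$

Let $R=\|\lambda^N\|$. Since $|L(x,y)|\le C(x^2+y^2)$, the first term is $O(NR^2)$. Interlacing gives $\|\lambda^k\|\le R$, so $D_k=O(R^2)$. Interlacing also gives, for smooth $F$,

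$$
\int F\,d\nu_k=F(0)+\int_{-R}^RF'(x)\phi_k(x)\,dx,\qquad\phi_k(x)=\nu_k((x,\infty))-\mathbf 1_{x<0}\in[-1,1].
$$

Applying this in both variables of $L$ yields $\langle\nu_k,\nu_k\rangle=O(R^2)$. Thus $|T|\le CNR^2$. Since $1-\tanh^2x\ge e^{-x^2}$, formula (17) gives

$$
Y(s)\ge Z(\gamma+CN)^{-d/2}\,\mathcal P(s).
$$

Summing the two bounds over $s$ controls the normalization of $Y$. We conclude that

$$
|\log\mathcal Q_n(s)-\log\mathcal P(s)|\le\frac d2\log\left(1+\frac{CN}\gamma\right)\le\frac{CN^3}n.
$$

Here $\mathcal Q_n(s)>0$ by Proposition 4, and hence $\mathcal P(s)>0$ as well. ∎

### D. Minimization of the energy and derivation of $J$

If $w$ is Lipschitz and $w'\in L^2$, Plancherel's theorem gives

$$
I(w)=\frac14\int_{\mathbb R}\frac{|\widehat{w'}(t)|^2}{|t|}\,dt.\tag{18}
$$

For compactly supported $w$ this is the Coulomb energy $-\frac12\iint w'(x)w'(y)\log|x-y|\,dx\,dy$. We also note that $I$ is invariant under dilations of the variable, and that

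$$
|w'(x)|\le C(1+|x|)^{-3/2}\ \text{ and }\ \int w'=0\qquad\Longrightarrow\qquad I(w)\le C'.\tag{19}
$$

Indeed, in that case $w'\in L^2$ and $\widehat{w'}(t)=O(|t|^{1/2})$.

The next lemma will certify both of our minimizers.

**Lemma 8.** *Let $G$ be analytic in the upper half-plane, with $|\operatorname{Im}G|\le\pi/2$ and $G(z)=O(|z|^{-3/2})$ at infinity. Write its boundary values as $g-i\pi\rho$. Suppose that $\rho=0$ on $(-\infty,0)$ and that $g=0$ on some half-line $(b,\infty)$, $b>0$. Then $f(x)=\int_0^x\rho$ belongs to $\mathcal H$ and is $O(x^{-1/2})$ at infinity. Moreover $I(f)=\frac12\int_0^bgf$, and every $\tilde f\in\mathcal H$ with $I(\tilde f)<\infty$ satisfies*

$$
I(\tilde f)=I(f)+\int_0^bg\,(\tilde f-f)\,dx+I(\tilde f-f).\tag{20}
$$

*Proof.* We have $|\rho|\le\frac12$ and $\rho(x)=O(x^{-3/2})$. The bounded harmonic function $\operatorname{Im}G$ is the Poisson integral of $-\pi\rho$. Since $G$ vanishes at infinity, it follows that

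$$
G(z)=\int\frac{\rho(y)}{z-y}\,dy.
$$

The decay of $G$ forces $\int\rho=0$. This gives the decay of $f$, and $I(f)<\infty$ by (19).

We also have $g\in L^2$ and $\hat g(t)=-i\pi\operatorname{sgn}(t)\hat\rho(t)$. Let $I(\cdot,\cdot)$ be the bilinear form of $I$. For compactly supported Lipschitz $w$ vanishing on $(-\infty,0]$, formula (18) yields

$$
2I(f,w)=\int_0^bgw\,dx.\tag{21}
$$

We now replace compact support by $I(w)<\infty$. The part of (7) with $y<0<x$ shows that $\int_0^\infty w(x)^2\,dx/x<\infty$. Fix a Lipschitz function $0\le\chi\le1$, supported in $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$, and put $\chi_A=\chi(\cdot/A)$. For $x>0$,

$$
\int\frac{(\chi_A(x)-\chi_A(y))^2}{(x-y)^2}\,dy\le\frac Cx,
$$

so $I(\chi_Aw)$ is bounded in $A$. As $A\to\infty$, the difference quotients of $\chi_Aw$ converge pointwise to those of $w$. They therefore converge weakly in $L^2(\mathbb R^2)$, and (21) passes to the limit. Take $w=f$ and $w=\tilde f-f$. ∎

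**Proposition 9.** *Let $h$ be $\frac12$-Lipschitz on $[0,1]$ with $h(0)=0$. The prolongation in (4) exists, is unique and has $b\le4/3$. Moreover*

$$
J(h)=\min\{I(f):\ f\in\mathcal H,\ f=h\text{ on }[0,1]\}.\tag{22}
$$

*The minimizer $f$ is unique and bounded by an absolute constant. There are absolute constants $A_0$ and $C$ such that, for $A\ge A_0$, the function $\chi_Af$ is admissible in (22) and $I(\chi_Af)\le J(h)+C/A$.*

*Proof.* **Existence of $b$.** Put $F(b)=\int_0^1\rho(y)(b-y)^{-1/2}dy$. Condition (4) reads $F(b)=-\sigma\sqrt{b-1}$. The function $F$ is continuous on $[1,\infty)$, and $|F(b)|\le\sqrt b-\sqrt{b-1}$. Hence the equation $|F(b)|=\sqrt{b-1}$ has a solution, and every solution is at most $4/3$. Fix one, with the corresponding $\sigma$.

**The candidate.** Set $\rho=0$ on $(-\infty,0)$, and consider the even function $\tilde\rho(v)=\rho(b-v^2)$. For $\operatorname{Im}z>0$, let $r=\sqrt{b-z}$ be the principal root, so that $\operatorname{Im}r<0$. Define

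$$
G(z)=\int_{\mathbb R}\frac{\tilde\rho(v)}{v-r}\,dv=r\int_0^b\frac{\rho(y)}{\sqrt{b-y}\,(z-y)}\,dy.
$$

Then $-\operatorname{Im}G/\pi$ is a Poisson average of $\tilde\rho$. It is bounded by $\frac12$ in absolute value, and its boundary values on $(-\infty,b)$ equal $\rho$ almost everywhere.

On $(b,\infty)$ the number $r$ is purely imaginary, so $g=0$ there because $\tilde\rho$ is even. On the same half-line the Poisson average lies strictly between $-\frac12$ and $\frac12$, because $\tilde\rho$ has compact support.

Condition (4) says that $\int\tilde\rho=0$, and evenness gives $\int v\tilde\rho(v)\,dv=0$. Thus $G(z)=O(|z|^{-3/2})$, uniformly in $h$. Lemma 8 produces a uniformly bounded extension $f\in\mathcal H$ of $h$, with slope $\sigma/2$ on $(1,b)$.

**Optimality.** Let $1<x<b$ and $u=\sqrt{b-x}$. Subtracting the constant $\sigma/2$ from $\tilde\rho$ in the principal value integral gives

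$$
g(x)=\int_{\sqrt{b-1}}^\infty\left(\tilde\rho(v)-\frac\sigma2\right)\frac{2u}{v^2-u^2}\,dv,
$$

so $\sigma g\le0$ on $(1,b)$. Any competitor $\tilde f$ equals $f$ on $[0,1]$, and the Lipschitz bound gives $\sigma(\tilde f-f)\le0$ on $(1,b)$. By (20),

$$
I(\tilde f)\ge I(f)+I(\tilde f-f).
$$

So $f$ is the unique minimizer. It determines the prolongation, since $|f'|=\frac12$ on $(1,b)$ and $|f'|<\frac12$ beyond $b$.

**The value.** With $v=\sqrt{b-y}$, put

$$
V(z)=\int_0^b\rho(y)\log\frac{r+v}{r-v}\,dy.
$$

Differentiation and (4) give $V'+G=-r^{-1}\int_0^b\rho(y)v^{-1}dy=0$. The real part of $V$ extends continuously to $[0,b]$ and vanishes at $b$. Also, $G(\cdot+i\eta)$ converges in $L^2$ as $\eta\downarrow0$. Hence $\operatorname{Re}V(x)=\int_x^bg$, and

$$
I(f)=\frac12\int_0^bgf=\frac12\int_0^b\rho(x)\operatorname{Re}V(x)\,dx=J(h).
$$

**The cutoff.** For large $A$, the difference $w=\chi_Af-f$ vanishes on $[0,A/2]\supset[0,b]$. Beyond $A/2$, the slope of $\chi_Af$ is $O(A^{-3/2})$. Thus $\chi_Af$ is admissible, and (20) gives $I(\chi_Af)=J(h)+I(w)$. The function $\sqrt A\,w(Ax)$ satisfies (19) uniformly in $A$ and $h$. Therefore $I(w)\le C/A$. ∎

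### E. Proof of Theorems 1 and 2

We need three elementary facts.

**Stability of $I$.** Let $f,\tilde f\in\mathcal H$ be bounded by $B$, agree outside $[0,A]$, and differ by at most $\delta$. If $I(f)<\infty$, then

$$
|I(f)-I(\tilde f)|\le CA\delta\log(2+B/\delta).\tag{23}
$$

Indeed, the two integrands in (7) agree unless $x$ or $y$ lies in $[0,A]$. They differ by at most $\min(1,2\delta/t)\min(1,4B/t)$, where $t=|x-y|$.

**Continuity of $J$.** If $|h-\tilde h|\le\delta\le1$ on $[0,1]$, then

$$
|J(h)-J(\tilde h)|\le C\delta\log(2/\delta).\tag{24}
$$

To see this, let $f$ be the optimal extension of $h$. Extend $\tilde h$ to $x>1$ by truncating $f(x)$ to the interval with endpoints $\tilde h(1)\pm(x-1)/2$. This extension lies in $\mathcal H$, is within $\delta$ of $f$, and equals $f$ for $x\ge C$. Apply (22) and (23), and then exchange $h$ and $\tilde h$.

**Rounding.** For $f\in\mathcal H$, the integers $\lfloor Nf(k/N)+k/2\rfloor$ have increments $0$ or $1$. They are therefore the indices (3) of a sign pattern. The path of this pattern is within $2/N$ of $f$, and it agrees with $f$ at $k/N$ whenever $Nf(k/N)+k/2$ is an integer.

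*Proof of Theorem 1.* All patterns have positive probability, so we may assume that $N$ is large. Let $n=2m$ be the least even integer above $N^{3/2}/\sqrt{\log N}$, and put $A=n/N$.

Call $\tilde s\in\{\pm1\}^n$ balanced if its sum is zero. Its path $h_{\tilde s}$, still drawn with steps of length $1/N$, returns to zero at $A$. We extend it by zero. The average of $\log|x-y|$ over two unit cells at distance $k\ge1$ is $\log k+O(k^{-2})$. The Coulomb form of $I$ thus gives

$$
N^2I(h_{\tilde s})=-\frac14\sum_{j<k}\tilde s_j\tilde s_k\log(k-j)+O(n).
$$

The left side is nonnegative, and by (23) it is $O(n)$ for the alternating pattern. The probabilities in (15) sum to one, and there are at most $2^n$ of them. Hence $C_{m,m}=O(n\log n)$. Summing (15) over the balanced extensions $\tilde s$ of $s$, we obtain

$$
\log\mathcal Q_n(s)=-\beta N^2\min_{\tilde s}I(h_{\tilde s})+O(n\log n).\tag{25}
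$$

By (22), this minimum is at least $J(h_s)$. For the opposite bound, let $f$ be the optimal extension of $h_s$ and round $\chi_Af$. The result is a balanced extension $\tilde s$ of $s$. Proposition 9 and (23) give

$$
N^2I(h_{\tilde s})\le N^2J(h_s)+CN^3/n+Cn\log N.
$$

With (25) and Lemma 7, this shows that

$$
\log\mathcal P(s)=-\beta N^2J(h_s)+O(n\log n+N^3/n).
$$

Our choice of $n$ gives (6). ∎

*Proof of Theorem 2.* The restriction of $h_N$ to $[0,1]$ takes only $2^N$ values. Theorem 1 therefore gives the large deviation upper bound with rate $J$. The lower bound follows from Theorem 1, rounding and (24).

Now replace $N$ by $TN$, where $T$ is a positive integer. By scaling, the restriction of $h_N$ to $[0,T]$ satisfies the principle with speed $\beta N^2$ and rate

$$
J_T(h)=\min\{I(f):\ f\in\mathcal H,\ f=h\text{ on }[0,T]\}.
$$

By the Dawson–Gärtner theorem on projective limits [22, Theorem 4.6.1], $h_N$ satisfies it in $\mathcal H$ with rate $\sup_TJ_T$. We have $J_T(h)\le I(h)$, and $J_T(h)$ is at least the part of (7) over $(-\infty,T]^2$. Monotone convergence gives $\sup_TJ_T=I$. ∎

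## III. The index and its most likely history

We now prove Theorem 3. By symmetry we may take $c\ge\frac12$. For $c=\frac12$ the unique minimizer is $0$, so let $\kappa>0$. Denote by

$$
0<x_1\le\tfrac13\le x_2<1<x_3
$$

the roots of $x(1-x)^2=\kappa^2$. On the positive axis, $|\psi|>1$ exactly on $(0,x_1)\cup(x_2,x_3)$.

**The minimizer.** In the upper half-plane, put $G(z)=-i\arcsin\psi(z)$, with principal branches. We check that $\psi(z)$ avoids the cuts of the arcsine. If $\psi(z)$ were real with $|\psi(z)|\ge1$, the non-real number $\zeta=\sqrt z$ would solve $\zeta-\zeta^3=t$ with $t$ real and $|t|\le2/\sqrt{27}$. Such a cubic has only real roots.

Thus $G$ is analytic, $|\operatorname{Im}G|\le\pi/2$, and $G(z)=O(|z|^{-3/2})$. On the negative axis $\psi$ is purely imaginary, so $\rho=0$ there. On the positive axis $\rho$ is given by (8).

The real part of $G$ has the sign of $\operatorname{Im}\psi$. Just above the positive axis, this is the sign of $\psi'(x)$, which is the sign of $3x-1$. Hence, for $x>0$,

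$$
g(x)=\begin{cases}-\operatorname{arccosh}\psi(x),&0<x<x_1,\\ \phantom{-}\operatorname{arccosh}|\psi(x)|,&x_2<x<x_3,\\ \phantom{-}0,&\text{otherwise.}\end{cases}
$$

Lemma 8 therefore applies with $f=h^{(c)}$. Let $\tilde f\in\mathcal H$ satisfy $\tilde f(1)=c-\frac12$.

* On $(0,x_1)$ we have $f(x)=x/2\ge\tilde f(x)$ and $g\le0$.
* On $(x_2,x_3)$ we have $f(x)=c-\frac12-\frac12|x-1|\le\tilde f(x)$ and $g\ge0$.

The middle term of (20) is nonnegative, so $h^{(c)}$ is the unique minimizer. Lemma 8 also gives its energy:

$$
I(h^{(c)})=\frac14\int_{x_2}^{x_3}\big(2c-1-|x-1|\big)\operatorname{arccosh}|\psi(x)|\,dx-\frac14\int_0^{x_1}x\operatorname{arccosh}\psi(x)\,dx.\tag{26}
$$

**The law of the index.** Let $cN$ be an integer. By (22), every pattern with $cN$ plus signs has $J(h_s)\ge I(h^{(c)})$. Rounding $h^{(c)}$ produces such a pattern, and by (24) it satisfies $J(h_s)\le I(h^{(c)})+C(\log N)/N$. Summing (6) over at most $2^N$ patterns proves (2), with $\Phi(c)=I(h^{(c)})$ and the stated error. Thus (26) is another expression for the rate function of [3].

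**The conditioned path.** By (8) and (24), $\Phi$ is continuous, so the conditioning event has probability $\exp[-\beta N^2(\Phi(c)+o(1))]$. Let $\mathcal F\subset\mathcal H$ be a closed set that does not contain $h^{(c)}$. Compactness, lower semicontinuity of $I$ and uniqueness of the minimizer give, for small $\eta>0$,

$$
\inf\{I(h):\ h\in\mathcal F,\ |h(1)-c+\tfrac12|\le\eta\}>\Phi(c).
$$

By Theorem 2, the conditional probability of $\mathcal F$ tends to zero exponentially in $N^2$. This completes the proof of Theorem 3. ∎

An excess of positive pivots is therefore not spread evenly. Given an index $cN$ with $c>\frac12$, with probability tending to one, all but $o(N)$ of the pivots with $k<x_1N$ or $x_2N<k\le N$ are positive. If the matrix is then enlarged, all but $o(N)$ of those with $N<k<x_3N$ are negative.

## IV. Probability of a block pattern

Suppose that the prolonged slope $\rho$ is a step function, with jumps $e_i$ at points $0=t_0<t_1<\cdots$ of $[0,b]$. Here $e_0$ is the initial slope. Put $u_i=\sqrt{b-t_i}$, so that (4) becomes $\sum_ie_iu_i=0$. Differentiation verifies the identity

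$$
\int_0^u\!\!\int_0^v4xy\log\left|\frac{x+y}{x-y}\right|dy\,dx=uv(u^2+v^2)-\frac12(u^2-v^2)^2\log\left|\frac{u+v}{u-v}\right|.
$$

When this is inserted in (5), the polynomial terms cancel because $\sum_ie_iu_i=0$. We are left with

$$
J=-\frac12\sum_{i<j}e_ie_j\,(t_j-t_i)^2\log\frac{u_i+u_j}{u_i-u_j}.\tag{27}
$$

**Positive definite matrices.** Here the jumps are $\frac12$ and $-1$, at $0$ and $1$. The condition $u_0=2u_1$ gives $b=4/3$, and (27) gives $J=\frac14\log3$. This is the constant of [4], obtained without solving for a density of eigenvalues.

**Two blocks.** Fix $0<c<1$. Require the leading block of size $\lfloor cN\rfloor$ to be positive definite and its Schur complement to be negative definite. Up to an overall sign, this is the minimax condition of the Introduction. By (6) and (24), its probability is

$$
\exp\left[-\beta N^2\Psi(c)+O(N^{3/2}\sqrt{\log N})\right],
$$

where $\Psi(c)$ is the value of $J$ for the slope $\frac12$ on $(0,c)$ and $-\frac12$ on $(c,1)$.

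For $c\ge3/4$, condition (4) holds with $\sigma=-1$ and $b=4c/3$. Then

$$
\Psi(c)=\frac{c^2}4\log3.
$$

This is already the cost of making the leading block positive definite. In this range the condition on the Schur complement costs nothing at order $N^2$.

For $c<3/4$ we have $\sigma=+1$, and the jumps are $\frac12,-1,1$ at $0,c,1$. The equation $u_0-2u_1+2u_2=0$ has the solution

$$
b=\frac4{15}\left(1+c+2\sqrt{4-7c+4c^2}\right).
$$

With $u_0=\sqrt b$, $u_1=\sqrt{b-c}$ and $u_2=\sqrt{b-1}$, formula (27) gives

$$
\Psi(c)=\frac{c^2}4\log\frac{u_0+u_1}{u_0-u_1}-\frac14\log\frac{u_0+u_2}{u_0-u_2}+\frac{(1-c)^2}2\log\frac{u_1+u_2}{u_1-u_2}.
$$

For example, $\Psi(\frac12)\approx0.0805$, although a matrix with this pattern has the typical index.

## V. Conclusions

At order $N^2$, and for every fixed $\beta>0$, the pivot signs of the Gaussian corners process behave as a lattice gas of positive and negative charges with logarithmic interaction. This gives the rate of every sign pattern, a quadratic rate function for the whole index path, and the most likely way of reaching a prescribed index.

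Two questions remain open. The error in (6) comes from balancing two approximations, and we expect, without proof, that $O(N\log N)$ holds. It would also be natural to count eigenvalues above a threshold of order $\sqrt N$. The scale invariance used in Lemma 7 is then lost, and a different comparison is needed.
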